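\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{listings}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Optimal gradient bounds for differentiable assignment\\ with Deletion and Insertion operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

This paper determines how small the gradient of a continuous assignment solver can be at a prescribed accuracy. An $\epsilon$-assignment between two sets $V_1$ and $V_2$, of sizes $n$ and $m$, pairs some elements of $V_1$ with elements of $V_2$. It deletes the rest of $V_1$ and inserts the rest of $V_2$. Given an $(n+1)\times(m+1)$ similarity matrix $S$, the Linear Sum Assignment Problem with Edition (LSAPE) is
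\[
\max_X\ \sum_{i=1}^{n+1}\sum_{j=1}^{m+1}s_{i,j}X_{i,j},
\]
where $X$ ranges over the matrices of $\epsilon$-assignments or, equivalently, over their convex hull, the $\epsilon$-bi-stochastic matrices.

The maximizer is discontinuous in $S$. In order to place the problem inside a neural network, Brun, Ga\"uz\`ere, Bougleux and Yger~\cite{BGBY} extended the Sinkhorn algorithm~\cite{SK} to $\epsilon$-bi-stochastic matrices. They wanted a solver that is close to optimal and through which gradients propagate well. They proved convergence, measured errors of about $20\%$, and suggested graph neural networks as another route. As in optimal transport~\cite{Cuturi}, the error can be lowered by scaling $\exp(\beta S)$ with a large $\beta$, but the solver then becomes steeper. This raises a question that concerns all methods at once: how steep must an accurate solver be?

We answer it up to absolute constants. Suppose that similarities are normalized, that each element has at most $\Delta\ge3$ candidate partners, and that a loss of $\delta$ per element is tolerated. For small $\delta$, the best bounds attainable by any map from $S$ to $X$ are as follows (Theorem~\ref{thm:main}).
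\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Lipschitz constant for the $\ell_1$ norm & $\Theta(\delta^{-3}\log\Delta)$\\
Lipschitz constant for the $\ell_\infty$ norm & $\Theta(\delta^{-3}\log\Delta)$\\
$\ell_1$ norm of the gradient of the loss $-\log X_{i,j}$ & $\Theta(\delta^{-3}\log^2\Delta)$\\
Lipschitz constant for the $\ell_2$ norm & $\Theta(\delta^{-1})$\\
\hline
\end{tabular}
\end{center}
The last line is elementary and is included for comparison. The loss in the third line is the one commonly used to train matching networks~\cite{Sarlin}. A single modification of the algorithm of~\cite{BGBY} attains all four bounds. The lower bounds assume nothing about how the map is computed, so they apply to neural networks of any size. We prove three further results.
\begin{itemize}
\item On full $n\times n$ matrices, the $\ell_p$ Lipschitz constant can be made independent of $n$ if and only if $1<p<\infty$ (Theorems~\ref{thm:lp} and~\ref{thm:dense}).
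\item Deletions and insertions are essential to the table. A solver that must return bi-stochastic matrices needs $\Omega(\delta^{-1}\log n)$ in the first three lines, even for $\Delta=3$ (Theorem~\ref{thm:lsap}).
\item The unmodified algorithm, at a temperature giving accuracy $\delta$, has $\ell_1$ Lipschitz constant $e^{\Omega(1/\delta)}$ (Proposition~\ref{prop:orig}).
\end{itemize}

The closest earlier work is that of Epasto, Mahdian, Mirrokni and Zampetakis~\cite{EMMZ}. They study this trade-off for soft-max functions, that is, for a single row, where the analogue of the third line is $\Theta(\delta^{-1}\log\Delta)$. The competition between rows therefore costs exactly one more factor $\delta^{-2}\log\Delta$. For maximum weight matching, Kumabe and Yoshida~\cite{KY} obtain the ratio $1/8-\delta$ with $\ell_1$ Lipschitz constant $O(1/\delta)$, and a constant lower bound. Ratios near $1/2$ with local Lipschitz constants depending on the size of the graph are obtained in~\cite{KY,LVYZ}. For the discrete question of removing one edge from an unweighted graph, Yoshida and Zhang~\cite{YZ} give a $(1-\delta)$-approximation whose output changes by $\Delta^{O(1/\delta)}$ edges. Many differentiable solvers have been proposed~\cite{Mena,Blondel,Berthet}, and the computation of the derivative of the Sinkhorn map is treated in~\cite{Eis,PV}.

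Section~\ref{sec:def} fixes the notations. Sections~\ref{sec:exist} and~\ref{sec:algo} construct the solvers. They combine two known devices, soft marginal constraints~\cite{Chizat} and non-entropic regularizers~\cite{Blondel,Muz}, and their proofs are short. The main work is the lower bound, in Sections~\ref{sec:flows} and~\ref{sec:lower}. It uses linear functions on a cube to hide many matchings in one graph, in the spirit of~\cite{Fischer}, and integration by parts against a random instance, as in fingerprinting arguments~\cite{DSSUV}. The new ingredient is a bilinear field on a product of two cubes. The input is written along one cube and the answer must appear along the other, so that the two difficulties multiply. Section~\ref{sec:compare} treats the two existing Sinkhorn algorithms.

\section{Definitions and notations}
\label{sec:def}

\begin{definition}[$\epsilon$-bi-stochastic matrix~\cite{BGBY}]
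A nonnegative $(n+1)\times(m+1)$ matrix $X$ is $\epsilon$-bi-stochastic if each of its first $n$ rows and first $m$ columns sums to $1$, and $X_{n+1,m+1}=1$.
\end{definition}

The allowed substitutions form a bipartite graph $G=(V,E)$ on $V=V_1\cup V_2$, called the \emph{support}. We write $N=n+m$, and $\Delta\ge3$ is a bound on the degrees of $G$. The last row and column of $X$ are determined by its other entries. We thus identify the $\epsilon$-bi-stochastic matrices supported by $G$ with
\[
\Pol(G)=\Big\{X\in\R_{\ge0}^E:\ \sum_{e\ni u}X_e\le1\ \text{ for all }u\in V\Big\}.
\]

\begin{definition}[Gains]
The gain of $e=(i,j)\in E$ is $w_e=s_{i,j}-s_{i,m+1}-s_{n+1,j}$.
\end{definition}

The objective of the LSAPE is $\langle w,X\rangle$ plus a term independent of $X$. Substitutions of negative gain are never useful, as observed in~\cite{BGBY}, and we normalize the gains to $[0,1]$. Let $\OPT(w)=\max_{X\in\Pol(G)}\langle w,X\rangle$.

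\begin{definition}[Layer]
A layer on $G$ is a Lipschitz map $X:[0,1]^E\to\Pol(G)$. It is \emph{$\delta$-accurate} if $\langle w,X(w)\rangle\ge\OPT(w)-\delta N$ for all $w$.
\end{definition}

\begin{definition}[Gradient bounds]
For $1\le p\le\infty$, $\Lambda_p(X)$ and $\Lambda_{\log}(X)$ are the least constants such that, for all $w,w'$ and $e$,
\[
\|X(w)-X(w')\|_p\le\Lambda_p\|w-w'\|_p,\qquad
X_e(w)\le e^{\Lambda_{\log}\|w-w'\|_\infty}X_e(w').
\]
\end{definition}

Let $p'$ be the conjugate exponent of $p$. If $X$ is $C^1$ with Jacobian $J_{e,e'}=\partial X_e/\partial w_{e'}$, then $\Lambda_p=\sup_w\|J\|_{p\to p}$. This is the largest factor by which backpropagation through the layer can multiply the $\ell_{p'}$ norm of a gradient. Likewise $\Lambda_{\log}$ is the least constant with $\sum_{e'}|J_{e,e'}|\le\Lambda_{\log}X_e$.

\begin{definition}[Optimal bounds]
For $*\in\{1,2,\infty,\log\}$, let $L_*(\Delta,\delta)=\sup_G\inf_X\Lambda_*(X)$, where $G$ ranges over supports of degree at most $\Delta$ and $X$ over $\delta$-accurate layers on $G$.
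\end{definition}

Logarithms are natural unless a base is shown. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

\section{Existence and uniqueness}
\label{sec:exist}

Applied to $\exp(\beta S)$, the algorithm of~\cite{BGBY} returns $X_{uv}=e^{\beta(w_{uv}-h_u-h_v)}$ for some $h\in\R^V$, and the deletion or insertion entry of $u$ is $e^{-\beta h_u}$. We replace the first exponential by a function $f$, and the second one by
\[
g(h)=e^{-\beta h}+\theta e^{-h},\qquad 0<\theta\le\tfrac12,\quad\beta\ge1/\theta .
\]
The added term keeps every element attached to $\epsilon$ with a weight of order at least $\theta$. Let $B$ be the $E\times V$ incidence matrix, so that $(Bh)_{uv}=h_u+h_v$.

\begin{theorem}
\label{thm:exist}
Let $f:\R\to\R_{\ge0}$ be $C^1$, nondecreasing and integrable near $-\infty$, with $f(-1)\le1/(2\Delta)$. For each $w\in[0,1]^E$ there is a unique $h\in\R^V$ such that, with $t=w-Bh$ and $X_e=f(t_e)$,
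\begin{equation}
g(h_u)+\sum_{e\ni u}X_e=1\qquad\text{for all }u\in V.
\label{eq:fix}
\end{equation}
It satisfies $0<h_u<2$. The map $w\mapsto X$ is a $C^1$ layer with Jacobian
\begin{equation}
J=Q-QBH^{-1}B^TQ,\qquad Q=\mathrm{diag}(f'(t_e)),\quad H=\mathrm{diag}(|g'(h_u)|)+B^TQB,
\label{eq:jac}
\end{equation}
and $\|H^{-1}\|_{p\to p}\le8/\theta$ for $1\le p\le\infty$. Finally,
\begin{equation}
\OPT(w)-\langle w,X\rangle\le\frac N2\max_e(t_e)_+-\langle t,X\rangle+\frac34\theta N.
\label{eq:acc}
\end{equation}
\end{theorem}

\begin{proof}
Let $F(t)=\int_{-\infty}^tf$, which is convex and nonnegative. System~\eqref{eq:fix} describes the critical points of
\[
h\longmapsto\sum_u\big(h_u+\beta^{-1}e^{-\beta h_u}+\theta e^{-h_u}\big)+\sum_eF\big(w_e-(Bh)_e\big).
\]
This function is strictly convex and coercive, so it has exactly one critical point. Since $g(h_u)\le1$, we have $h_u>0$. If $h_u\ge2$, then $g(h_u)<1/2$ and $t_e\le-1$ for all $e\ni u$, which contradicts~\eqref{eq:fix}.

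The Hessian is $H$, and the implicit function theorem gives $H\dot h=B^TQ\dot w$, hence~\eqref{eq:jac}. In row $u$ of $H$, the diagonal entry exceeds the sum of the other entries by $|g'(h_u)|\ge\theta e^{-2}\ge\theta/8$. Considering the largest coordinate of a vector gives $\|H^{-1}\|_{\infty\to\infty}\le8/\theta$. The same bound holds for $p=1$ by symmetry, and for all $p$ by interpolation.

Since $h\ge0$, every $Y\in\Pol(G)$ satisfies $\langle w,Y\rangle\le\frac N2\max_e(t_e)_++\sum_uh_u$. On the other hand, $\langle w,X\rangle=\langle t,X\rangle+\sum_uh_u(1-g(h_u))$. Inequality~\eqref{eq:acc} follows from $hg(h)\le(\beta^{-1}+\theta)/e\le3\theta/4$.
\end{proof}

\section{A constructive algorithm}
\label{sec:algo}

Given $0<\delta\le1$, we choose
\begin{equation}
\theta=\frac\delta2,\qquad\eta=\log(\Delta+1),\qquad\beta=\frac\eta\theta,\qquad f(t)=\frac1\eta\log\big(1+e^{\beta t}\big).
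\label{eq:choice}
\end{equation}
Theorem~\ref{thm:exist} applies because $\eta\ge1$ and $f(-1)\le e^{-\beta}\le(\Delta+1)^{-2}$. The function $f$ is exponential on small entries and linear on large ones:
\begin{equation}
f'=\theta^{-1}(1-e^{-\eta f})\le\min(\theta^{-1},\beta f).
\label{eq:slope}
\end{equation}

\begin{theorem}
\label{thm:upper}
The layer defined by~\eqref{eq:fix} and~\eqref{eq:choice} is $\delta$-accurate, and
\[
\Lambda_1=\Lambda_\infty\le\frac{136\,\eta}{\delta^3},\qquad\Lambda_{\log}\le\frac{136\,\eta^2}{\delta^3},\qquad\Lambda_2\le\frac2\delta .
\]
\end{theorem}

\begin{proof}
From $\beta t_e\le\eta X_e\le\eta$ we get $t_e\le\theta$. We also have $X_e\le e^{\beta t_e}$. Using $x\log(1/x)\le\eta x+e^{-\eta-1}$ and $|E|\le N\Delta/2$, we obtain
\[
-\langle t,X\rangle\le\frac1\beta\sum_eX_e\log\frac1{X_e}\le\frac\theta\eta\Big(\frac{\eta N}2+\frac N{2e}\Big)\le\frac34\theta N.
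\]
By~\eqref{eq:acc}, the loss is at most $2\theta N=\delta N$.

By~\eqref{eq:slope}, the rows of $B^TQ$ have sum at most $\beta$. Hence~\eqref{eq:jac} gives
\[
\sum_{e'}|J_{e,e'}|\le f'(t_e)\Big(1+2\cdot\frac8\theta\cdot\beta\Big)\le\frac{17\eta}{\theta^2}\min(\theta^{-1},\beta X_e).
\]
This bounds $\Lambda_\infty$ and $\Lambda_{\log}$. As $J$ is symmetric, $\Lambda_1=\Lambda_\infty$. Finally $H\succeq B^TQB$ implies $0\preceq J\preceq Q$, so $\Lambda_2\le1/\theta$.
\end{proof}

This layer is computed by alternating normalizations. Put $x_i=e^{-\beta h_i}$, $y_j=e^{-\beta h_j}$, and $a_{i,j}=e^{\beta w_{i,j}}$ on the support. The current matrix is
\[
X_{i,j}=\eta^{-1}\log(1+x_ia_{i,j}y_j),\qquad X_{i,m+1}=x_i+\theta x_i^{1/\beta},\qquad X_{n+1,j}=y_j+\theta y_j^{1/\beta}.
\]
As in~\cite{BGBY}, one sweep divides each $x_i$ by the sum of row $i$, and then each $y_j$ by the sum of column $j$ (Figure~\ref{fig:code}). The bounds of Theorem~\ref{thm:upper} concern the limit, whose derivative is given by~\eqref{eq:jac}.

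\begin{figure}[ht]
\begin{lstlisting}
def layer(w, mask, delta, Delta, nb_iter):
    theta = delta/2; eta = math.log(Delta+1); beta = eta/theta
    g = lambda h: torch.exp(-beta*h) + theta*torch.exp(-h)
    X = lambda a, b: mask*softplus(beta*(w-a[:,None]-b))/eta
    a = torch.zeros(w.shape[0]); b = torch.zeros(w.shape[1])
    for k in range(nb_iter):
        a = a + torch.log(g(a) + X(a,b).sum(1))/beta
        b = b + torch.log(g(b) + X(a,b).sum(0))/beta
    return X(a,b)
\end{lstlisting}
\caption{The iteration, written in the variables $h=(\mathtt a,\mathtt b)$.}
\label{fig:code}
\end{figure}

\begin{proposition}
Let $h^*$ solve~\eqref{eq:fix}. Starting from $h=0$, after $k$ sweeps we have $\|h-h^*\|_\infty\le2\big(1-\theta^2/(55\eta)\big)^k$.
\end{proposition}

\begin{proof}
Let $\chi_u(h)$ be the left side of~\eqref{eq:fix}. The update is $h_u\leftarrow h_u+\beta^{-1}\log\chi_u(h)$. It is nonincreasing in the neighbouring coordinates. It is nondecreasing in $h_u$, since $|g'|\le\beta g$ and $f'\le\beta f$. Suppose that $\|h-h^*\|_\infty\le\rho\le2$. Compare $h$ with the vectors obtained from $h^*$ by adding $\pm\rho$ at $u$ and $\mp\rho$ at its neighbours. The new value of $h_u-h_u^*$ lies between
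\[
-\rho+\beta^{-1}\log\big(1+g(h_u^*-\rho)-g(h_u^*)\big)\quad\text{and}\quad\rho+\beta^{-1}\log\big(1+g(h_u^*+\rho)-g(h_u^*)\big).
\]
The first logarithm is at least $\log(1+\theta e^{-2}\rho)\ge\theta\rho/55$. The second is at most $-\theta e^{-4}\rho\le-\theta\rho/55$. Each sweep therefore multiplies the bound $\rho$ by $1-\theta/(55\beta)$.
\end{proof}

Another choice of $f$ removes all dependence on the support when $1<p<\infty$.

\begin{theorem}
\label{thm:lp}
Let $1<p<\infty$, $r=\max(p,p')$ and $0<\delta\le1$. On every support, including complete ones, there is a $\delta$-accurate $C^1$ layer with $\Lambda_p\le520\,r/\delta^3$.
\end{theorem}

\begin{proof}
Take $\theta=\delta/2$, $\beta=1/\theta$ and $f(t)=\int_0^{t_+/\theta}\min(1,r\tau^{r-1})\,d\tau$. Then $X_e\le1$ forces $t_e\le2\theta$, and $\langle t,X\rangle\ge0$. So~\eqref{eq:acc} gives the accuracy.

We have $\theta f'\le\min(1,rf^{1/r'})$ and $r'\le r$. Thus for each $u$,
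\[
\sum_{e\ni u}(\theta f'(t_e))^{r}\le\sum_{e\ni u}(\theta f'(t_e))^{r'}\le r^{r'}.
\]
The vector $(f'(t_e))_{e\ni u}$ therefore has $\ell_{r'}$ norm at most $r/\theta$, and $\ell_r$ norm at most $r^{1/(r-1)}/\theta\le2/\theta$. Each edge has two ends. Hence $\|B^TQ\|_{p\to p}$ is at most twice the largest $\ell_{p'}$ norm of these vectors, by H\"older's inequality, and $\|QB\|_{p\to p}$ is at most twice their largest $\ell_p$ norm. Since $\{p,p'\}=\{r,r'\}$, equation~\eqref{eq:jac} gives $\|J\|_{p\to p}\le1/\theta+64r/\theta^3\le520r/\delta^3$.
\end{proof}

\section{From flows to $\epsilon$-bi-stochastic matrices and back}
\label{sec:flows}

We now build the supports used in the lower bound. They are described as directed networks.

\subsection{Flows on a cube}

For $u\in\{\pm1\}^d$ and $I\subset\{1,\dots,d\}$, let $u^I$ be $u$ with the signs in $I$ reversed. Suppose that each $\pi\in\{1,\dots,P\}$, called a \emph{port}, is given a list of $K$ subsets of size $s$. The associated \emph{cube network} has an output $(u,\pi)$ and an input $(u,\pi)$ for each $u$ and $\pi$. For each $I$ in the list of $\pi$, an arc leads from the output $(u,\pi)$ to the input $(u^I,\pi)$.

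A nonnegative flow on these arcs is \emph{admissible} if at most $1$ leaves each output and at most $1$ enters each input. Its \emph{balance} $b(u)$ is the flow entering the inputs at $u$, minus the flow leaving the outputs at $u$, divided by $P$.

\begin{lemma}
\label{lem:ports}
Let $s\ge2$ and $q\ge10$ be integers, and let $d=(sq)^2$, $K=2^{s-2}$ and $P\ge8^d$. The lists can be chosen so that, for every $\sigma\in[-1,1]^d$, some admissible flow satisfies
\[
\Big\|\,b(u)-\frac{\langle\sigma,u\rangle}{8q\sqrt d}\Big\|_{L^2}\le\frac C{q^2},
\]
where $u$ is uniform on $\{\pm1\}^d$.
\end{lemma}

\begin{proof}
A \emph{move} is a pair $(A,I)$ of disjoint subsets of $\{1,\dots,d\}$ with $|I|=s$, such that both $A^c$ and $A\cup I$ have size at most $\frac d2(1+\frac1{4s})$. A port is \emph{reserved} for this move if one entry of its list is $I$, and no other entry is contained in $A^c$ or in $A\cup I$.

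Draw all entries of all lists independently and uniformly. An entry is contained in $A^c$ or in $A\cup I$ with probability $\vartheta\le2^{1-s}e^{1/4}$, and $K\vartheta<2/3$. Put $a=2^s/\big(16\binom ds\big)$. A port is reserved for a given move with probability
\[
K(1-\vartheta)^{K-1}\Big/\binom ds\ \ge\ \frac43a .
\]
Since $a\ge2^{-d-2}$, Hoeffding's inequality shows that a move has fewer than $aP$ reserved ports with probability at most $\exp(-2^d/72)$. There are at most $4^d$ moves. We may thus fix lists for which every move has at least $aP$ reserved ports.

Suppose first that $\sigma\in\{\pm1\}^d$, and let $A(u)=\{i:u_i=\sigma_i\}$. Whenever $(A(u),I)$ is a move, send the amount $aP$ from $u$ to $u^I$, shared equally among the reserved ports. Each arc carries at most $1$. An output $(u,\pi)$ serves at most one move, because $I$ must be the only entry of the list contained in $A(u)^c$. An input $(u',\pi)$ serves at most one move, because $I$ must be the only entry contained in $A(u')$. The flow is therefore admissible.

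Write $k=\langle\sigma,u\rangle$ and $\xi=k/\sqrt d$, so that $|A(u)|=(d+k)/2$ and $sk/d=\xi/q$. If $|k|\le d/(4s)-2s$, the size restrictions exclude no move into or out of $u$, and
\[
b(u)=a\left[\binom{(d+k)/2}s-\binom{(d-k)/2}s\right]
=\frac1{16}\left[\prod_{l=0}^{s-1}\Big(1+\frac{k-l}{d-l}\Big)-\prod_{l=0}^{s-1}\Big(1+\frac{-k-l}{d-l}\Big)\right].
\]
Each factor is $1\pm k/d+O(s/d)$, while $|\xi|/q\le1/4$ and $s^2/d=q^{-2}$. Expanding the products gives
\begin{equation}
b(u)=\frac\xi{8q}+O\Big(\frac{1+\xi^2}{q^2}\Big).
\label{eq:bal}
\end{equation}
For the other values of $k$ we have $|\xi|\ge q/5$, and~\eqref{eq:bal} holds because $|b(u)|\le1$. As $\E\xi^4\le3$, the lemma follows for sign vectors. A general $\sigma$ is a convex combination of sign vectors, and we take the same combination of their flows.
\end{proof}

\subsection{The network and its support}

A \emph{$k$-superconcentrator} is an acyclic digraph with $k$ inputs and $k$ outputs in which any set of inputs can be joined to any set of outputs of the same size by node-disjoint paths. Such digraphs exist with $O(k)$ arcs~\cite{Pip}. Replacing each node by a binary in-tree followed by a binary out-tree, we may assume that there are $O(k)$ nodes and that all in-degrees and out-degrees are at most $2$. Inputs have no incoming arc and outputs have no outgoing arc.

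Any supplies in $[0,1]$ at the inputs and demands in $[0,1]$ at the outputs, with equal totals, can be routed with at most $1$ through each node. Indeed these data form a polytope defined in a cube by one equation with coefficients $\pm1$, and its vertices are integral.

Fix integers $s_1,s_2\ge2$ and $q\ge10$. For $i=1,2$ let $d_i=(s_iq)^2$ and $K_i=2^{s_i-2}$, and let $P\ge8^{\max(d_1,d_2)}$. A \emph{cell} is a pair $(u,v)\in\{\pm1\}^{d_1}\times\{\pm1\}^{d_2}$. Our network consists of the following parts.
\begin{itemize}
\item Each cell contains a $2P$-superconcentrator. Its inputs and its outputs are each split into a first and a second group of $P$ ports.
\item For each $v$, the first groups of the cells $(\cdot,v)$ are joined by the cube network of Lemma~\ref{lem:ports} with parameter $s_1$. These arcs form the set $E_1$.
\item For each $u$, the second groups of the cells $(u,\cdot)$ are joined likewise with parameter $s_2$. These arcs form the set $E_2$.
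\end{itemize}
Let $W$ be the set of nodes and let $R=2^{d_1+d_2}P$. For an absolute constant $C_0$,
\begin{equation}
|W|\le C_0R,\qquad|E_1|\le K_1R,\qquad|E_2|\le K_2R .
\label{eq:sizes}
\end{equation}

The support $G$ has a row $\alpha^+$ and a column $\alpha^-$ for each $\alpha\in W$. It has an \emph{idle} edge $\alpha^+\alpha^-$ for each node, and an edge $\alpha^+\gamma^-$ for each arc $\alpha\to\gamma$, which we identify with that arc. Its degrees are at most $\max(3,K_1+1,K_2+1)$.

For a flow $X$ on the arcs, let $\inn(\alpha)$ and $\out(\alpha)$ be the amounts entering and leaving $\alpha$, and put $\iota(X)=\sum_\alpha|\inn(\alpha)-\out(\alpha)|$.

\begin{lemma}
\label{lem:flow}
Every $X\in\Pol(G)$ restricts to a flow with $\inn,\out\le1$, and $\sum_{e\in E}X_e\le|W|-\iota(X)/2$. Conversely, every nonnegative flow with $\inn,\out\le1$ extends to an element of $\Pol(G)$ for which equality holds.
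\end{lemma}

\begin{proof}
The constraints at $\alpha^\pm$ say that the idle edge carries at most $1-\max(\inn(\alpha),\out(\alpha))$. The arcs carry $\frac12\sum_\alpha(\inn(\alpha)+\out(\alpha))$ in total. It remains to add these quantities.
\end{proof}

\section{Optimality of the bounds}
\label{sec:lower}

The hard instances come from a random potential $\varphi$ on the cells. Flow is rewarded for climbing $\varphi$ along $E_1$. Since deletions are costly, it must come back down along $E_2$, where the gains are constant. The layer therefore has to infer the slopes of $\varphi$ on $E_2$ from its slopes on $E_1$, although any two such slopes are almost uncorrelated.

\begin{proposition}
\label{prop:key}
There are absolute constants $q_1$ and $c_1>0$ with the following property. Let $G$ be the support of Section~\ref{sec:flows} with $q\ge q_1$. Let $X:\R^E\to\Pol(G)$ be $C^1$ and satisfy $\langle w,X(w)\rangle\ge\OPT(w)-c_1R/q$ on $[\frac14,\frac34]^E$. Then at some point of this cube,
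\[
\sum_{e\in E_2}\sum_{e'\in E_1}|J_{e,e'}|\ \ge\ \frac{s_1s_2\,q^3R}{64}.
\]
\end{proposition}

\begin{proof}
Let $M\ge4$ be a large absolute constant. We choose $M$ first, then $q_1$ and $c_1$. The constants $C$ below do not depend on $M$. Put $\lambda=1/(4M)$ and $\kappa=e^{-M^2/4}$.

\medskip\noindent\emph{The random instance.}
Let $z$ be a $d_1\times d_2$ matrix of independent standard Gaussian variables. Give all nodes of the cell $(u,v)$ the potential
\[
\varphi(u,v)=\frac{u^Tzv}{\sqrt{d_1d_2}},
\]
which is standard Gaussian. For an arc $e=(\alpha\to\gamma)$, write $\varphi_e=\varphi(\alpha)$ and $\nabla\varphi_e=\varphi(\gamma)-\varphi(\alpha)$. Define
\[
\tilde w_e=\tfrac12+\lambda\nabla\varphi_e\quad\text{for }e\in E_1,\qquad\tilde w_e=\tfrac12\quad\text{for all other edges}.
\]
Let $w$ be the projection of $\tilde w$ onto $[\frac14,\frac34]^E$.

For each of the $2R$ outputs $\alpha$, let $\mu_\alpha$ be the maximum of $|\nabla\varphi_e|$ over the arcs leaving $\alpha$. In group $i$ there are at most $2^{s_i}$ such arcs, and each $\nabla\varphi_e$ is Gaussian with variance $4s_i/d_i=4/(s_iq^2)$. The standard bound on Gaussian maxima gives
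\begin{equation}
\E\mu_\alpha^2\le C/q^2 .
\label{eq:mu}
\end{equation}
Since $(|x|-\frac14)_+\le x^2$, the projection has little effect:
\begin{equation}
|\langle w-\tilde w,Y\rangle|\le\lambda^2\sum_\alpha\mu_\alpha^2\qquad\text{for all }Y\in\Pol(G).
\label{eq:clip}
\end{equation}

\medskip\noindent\emph{A good solution exists.}
For fixed $v$ we have $\varphi(u,v)=\langle\zeta,u\rangle/\sqrt{d_1}$, where $\zeta=zv/\sqrt{d_2}$ is a standard Gaussian vector. Let $\sigma$ be the projection of $\zeta/M$ onto $[-1,1]^{d_1}$. On the arcs of $E_1$ between the cells $(\cdot,v)$, use the flow that Lemma~\ref{lem:ports} associates with $\sigma$, and call its balance $b_1(u,v)$. Do the same on $E_2$ for each fixed $u$, with $-\varphi$ in place of $\varphi$, and call the balance $b_2(u,v)$.

Take $L^2$ norms and expectations over $z$ and a uniform cell. We have $\E(|\zeta_j|-M)_+^2\le\kappa^2$. Hence, for $q_1$ large enough,
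\[
\Big\|b_1-\frac\varphi{8Mq}\Big\|_{L^2},\ \Big\|b_2+\frac\varphi{8Mq}\Big\|_{L^2}\ \le\ \frac\kappa{8Mq}+\frac C{q^2}\ \le\ \frac\kappa{4Mq}.
\]
Inside each cell, scale down either the supplies or the demands so that their totals agree, and route them through the superconcentrator. The flows on $E_1$ and $E_2$ are left unchanged. Lemma~\ref{lem:flow} yields $X^0\in\Pol(G)$ with
\[
\iota(X^0)=P\sum_{u,v}|b_1+b_2|,\qquad\sum_{e\in E_1}X^0_e\nabla\varphi_e=P\sum_{u,v}\varphi\,b_1 .
\]
Therefore, for $M$ large enough,
\begin{equation}
\E\langle\tilde w,X^0\rangle-\frac{|W|}2=\lambda R\,\E[\varphi b_1]-\frac R4\E|b_1+b_2|\ \ge\ R\,\frac{\lambda(1-2\kappa)-\kappa}{8Mq}\ \ge\ \frac{\lambda R}{16Mq}.
\label{eq:good}
\end{equation}

\medskip\noindent\emph{Every good solution descends along $E_2$.}
Fix a $C^2$ function $\psi$ with $\psi(x)=x$ for $|x|\le M/2$, $|\psi|\le M$, $0\le\psi'\le1$ and $|\psi''|\le1$. Let $\nabla\psi_e$ be the increment of $\psi\circ\varphi$ along $e$, so that $|\nabla\psi_e-\psi'(\varphi_e)\nabla\varphi_e|\le(\nabla\varphi_e)^2$. For $Y\in\Pol(G)$ put
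\[
T(Y)=-\sum_{e\in E_2}Y_e\,\psi'(\varphi_e)\nabla\varphi_e,\qquad
U=\sum_\alpha\big(\mu_\alpha\mathbf 1_{\{|\varphi(\alpha)|>M/2\}}+\mu_\alpha^2\big).
\]
The potential is constant inside a cell, so summation by parts gives
\[
\sum_{e\in E_1\cup E_2}Y_e\nabla\psi_e=\sum_{\alpha\in W}\psi(\varphi(\alpha))\big(\inn(\alpha)-\out(\alpha)\big)\le M\iota(Y).
\]
At most $1$ leaves each output. It follows that $\sum_{e\in E_1}Y_e\nabla\varphi_e\le M\iota(Y)+T(Y)+U$. By Lemma~\ref{lem:flow} and $\lambda M=1/4$,
\begin{equation}
\langle\tilde w,Y\rangle-\frac{|W|}2\ \le\ -\frac{\iota(Y)}4+\lambda\sum_{e\in E_1}Y_e\nabla\varphi_e\ \le\ \lambda\big(T(Y)+U\big).
\label{eq:desc}
\end{equation}
By~\eqref{eq:mu} and the Cauchy--Schwarz inequality, $\E U\le CR\,(e^{-M^2/16}/q+1/q^2)$.

We now take $Y=X(w)$, which satisfies $\langle w,Y\rangle\ge\langle w,X^0\rangle-c_1R/q$. Combining~\eqref{eq:clip}, \eqref{eq:good} and~\eqref{eq:desc}, we get
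\begin{equation}
\E\,T(X(w))\ \ge\ \frac Rq\Big(\frac1{16M}-Ce^{-M^2/16}-\frac Cq-4Mc_1\Big)\ \ge\ \frac R{32Mq},
\label{eq:T}
\end{equation}
provided that $M$ is large, and then $q_1$ is large and $c_1$ is small.

\medskip\noindent\emph{Descending requires a large Jacobian.}
Let $e\in E_2$ lead from the cell $(u,v)$ to $(u,v^I)$, and let $e'\in E_1$ lead from $(\bar u,\bar v)$ to $(\bar u^{I'},\bar v)$. Then
\[
|\mathrm{Cov}(\nabla\varphi_e,\nabla\varphi_{e'})|=\frac{|\langle u,\bar u^{I'}-\bar u\rangle|\;|\langle v^I-v,\bar v\rangle|}{d_1d_2}\le\frac{4s_1s_2}{d_1d_2}=\frac4{s_1s_2q^4}.
\]
Moreover $|\mathrm{Cov}(\nabla\varphi_e,\varphi_e)|=2s_2/d_2\le q^{-2}$.

Gaussian integration by parts states that $\E[\langle y,z\rangle\Phi(z)]=\E[\partial_y\Phi(z)]$ for bounded Lipschitz $\Phi$. We apply it with $\langle y,z\rangle=\nabla\varphi_e$ and $\Phi=X_e(w)\psi'(\varphi_e)$. The derivative along $y$ of a linear form in $z$ is its covariance with $\nabla\varphi_e$. The projection defining $w$ acts on each coordinate with derivative $0$ or $1$ almost everywhere. The chain rule therefore gives
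\[
\big|\E[X_e\psi'(\varphi_e)\nabla\varphi_e]\big|\le\frac{4\lambda}{s_1s_2q^4}\,\E\sum_{e'\in E_1}|J_{e,e'}(w)|+\frac{\E X_e}{q^2}.
\]
We sum over $e\in E_2$ and use $\sum_{e\in E_2}X_e\le R$. By~\eqref{eq:T}, for $q\ge64M$,
\[
\E\sum_{e\in E_2}\sum_{e'\in E_1}|J_{e,e'}(w)|\ \ge\ Ms_1s_2q^4\Big(\frac R{32Mq}-\frac R{q^2}\Big)\ \ge\ \frac{s_1s_2q^3R}{64}.\qedhere
\]
\end{proof}

The smoothness assumption costs nothing. Given a $\delta$-accurate layer on a cube of gains, compose it with the projection onto that cube and convolve it with a smooth probability density of small support. The result is $C^1$ on $\R^E$ and takes its values in the convex set $\Pol(G)$. It is $2\delta$-accurate on the cube, and none of its gradient bounds has increased. We call this step \emph{smoothing}.

\begin{theorem}
\label{thm:main}
There is an absolute constant $\delta_0>0$ such that, uniformly for $\Delta\ge3$ and $0<\delta\le\delta_0$,
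\[
L_1,\ L_\infty=\Theta\Big(\frac{\log\Delta}{\delta^3}\Big),\qquad
L_{\log}=\Theta\Big(\frac{\log^2\Delta}{\delta^3}\Big),\qquad
L_2=\Theta\Big(\frac1\delta\Big).
\]
The layer of Theorem~\ref{thm:upper} attains these four bounds simultaneously.
\end{theorem}

\begin{proof}
Only the lower bounds remain. Let $s=2+\lfloor\log_2(\Delta-1)\rfloor$ and $q=\lfloor c_1/(8C_0\delta)\rfloor$, with $\delta_0$ small enough that $q\ge q_1$. For $s_1,s_2\in\{2,s\}$, the support $G$ has degree at most $\Delta$, and $N\le2C_0R$. After smoothing, any $\delta$-accurate layer on $G$ satisfies the hypothesis of Proposition~\ref{prop:key}. By~\eqref{eq:sizes} and $\sum_{e\in E_2}X_e\le R$,
\[
\frac{s_1s_2q^3R}{64}\ \le\ \min\big(K_1R\,\Lambda_1,\ K_2R\,\Lambda_\infty,\ R\,\Lambda_{\log}\big).
\]
The choice $(s_1,s_2)=(2,s)$ has $K_1=1$ and gives $\Lambda_1\ge sq^3/32$. The choice $(s,2)$ gives the same bound for $\Lambda_\infty$. The choice $(s,s)$ gives $\Lambda_{\log}\ge s^2q^3/64$.

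For $L_2$, take one row and two columns, with gains $\frac12+6\delta$ and $\frac12-6\delta$. Accuracy forces the first entry to be at least $3/4$. When the two gains are exchanged, it must be at most $1/4$. Hence $\Lambda_2\ge1/(34\delta)$.
\end{proof}

The proof only uses gains in $[\frac14,\frac34]$, so it also applies to randomized algorithms returning hard assignments. Kumabe and Yoshida~\cite{KY} call such an algorithm $L$-Lipschitz if the vector of the weights of the chosen edges moves by at most $L\|w-w'\|_1$ in $\ell_1$ earth mover's distance. Its edge probabilities then satisfy $\Lambda_1\le4(L+1)$ on this cube. Thus every $(1-\delta)$-approximation of maximum weight matching has $L=\Omega(\delta^{-3}\log\Delta)$ for small $\delta$, already on bipartite graphs of degree at most $\Delta$.

We now show that Theorem~\ref{thm:lp} fails at both endpoints.

\begin{theorem}
\label{thm:dense}
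Let $0<\delta\le\delta_0$ and $\log n\ge C/\delta^2$. Every $\delta$-accurate layer on full $n\times n$ matrices satisfies $\min(\Lambda_1,\Lambda_\infty)\ge c\,\delta^{-2}\sqrt{\log n}$.
\end{theorem}

\begin{proof}
Keep the same $q$, and take $s=\lfloor\sqrt{\log_2n}/(3q)\rfloor\ge2$ and $(s_1,s_2)=(2,s)$ or $(s,2)$. Then $2^{d_i}\le n^{1/9}$. So $P=\lfloor n/(C_02^{d_1+d_2})\rfloor$ is at least $8^{\max(d_1,d_2)}$, and $|W|\le n\le2C_0R$. Place $G$ inside the complete support and give gain $0$ to all other edges. The entries of the layer on $G$ define a map into $\Pol(G)$. After smoothing, its loss is at most $4\delta n\le c_1R/q$. Proposition~\ref{prop:key} gives the bound $sq^3/32$ as before.
\end{proof}

\section{Comparison with the two Sinkhorn algorithms}
\label{sec:compare}

\subsection{Without deletions and insertions}

The classical Sinkhorn algorithm returns bi-stochastic matrices. This constraint alone excludes bounds that depend only on $\Delta$ and $\delta$.

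\begin{theorem}
\label{thm:lsap}
For infinitely many $n$ there is a $3$-regular $n\times n$ support with the following property. Let $0<\delta\le c$. Suppose that a layer always returns a bi-stochastic matrix whose gain is within $\delta N$ of that of the best perfect matching. Then $\Lambda_1$, $\Lambda_\infty$ and $\Lambda_{\log}$ are all at least $c\,\delta^{-1}\log n$.
\end{theorem}

\begin{proof}
Take a cubic bipartite graph of girth $\ell\ge c\log n$, for instance the bipartite double cover of a graph of Erd\H os and Sachs~\cite{ES}. It has $3n$ edges and at least $(4/3)^n$ perfect matchings~\cite{Voo}. By the Sauer--Shelah lemma~\cite{Sauer}, there is a set $Z$ of at least $c_2n$ edges, with $c_2>0$ absolute, such that every subset of $Z$ is the intersection of $Z$ with a perfect matching.

Let $\xi$ be uniform on $[-1,1]^E$, and let $w=\frac12+\tau\xi$ with $\tau=32\delta/c_2\le\frac12$. Choose a perfect matching, depending only on $\xi|_Z$, that meets $Z$ exactly where $\xi_e>0$. The expected sum of $\xi$ over this matching is $|Z|/4$. Every bi-stochastic matrix has total mass $n$, so the smoothed layer satisfies
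\[
\E\langle\xi,X\rangle\ge\frac{c_2n}4-\frac{4\delta n}\tau=\frac{c_2n}8 .
\]
Integration by parts gives $\E[\xi_eX_e]=\frac\tau2\E[(1-\xi_e^2)J_{e,e}]$. Hence $\E\sum_e|J_{e,e}|\ge c_2n/(4\tau)$.

Each column of $J$ sums to zero at every vertex. It is thus a circulation when the edges are oriented from $V_1$ to $V_2$, and it decomposes into cycles without cancellation. Each cycle has length at least $\ell$, so column $e$ has $\ell_1$ norm at least $\ell\,|J_{e,e}|$. At some $w$ we therefore have $\sum_{e,e'}|J_{e,e'}|\ge c\,n\ell/\delta$. This sum is at most $3n\min(\Lambda_1,\Lambda_\infty,\Lambda_{\log})$.
\end{proof}

\subsection{With unmodified deletions and insertions}

\begin{proposition}
\label{prop:orig}
Let $0<\delta<1/5$ and $\beta>0$. Suppose that the $\epsilon$-bi-stochastic scaling of $\exp(\beta S)$, taken entrywise on the support and on the last row and column, is $\delta$-accurate on all supports of degree at most $3$. Then the supremum of its $\Lambda_1$ over these supports is at least $e^{1/(10\delta)}/512$.
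\end{proposition}

\begin{proof}
On a single edge of gain $w=\min(1,1/\beta)$, the deletion entry $p$ solves $p+e^{\beta w}p^2=1$. So $p\ge2/5$, and accuracy forces $\beta\ge1/(5\delta)$.

Now take a cubic support with all gains equal to $1$. All deletion and insertion entries have a common value $p$, and all substitution entries equal $x=(1-p)/3=e^\beta p^2$. Thus $p\le e^{-\beta/2}/\sqrt3$ and $x\ge1/8$. Differentiating with respect to the gain of $e=uv$ gives $(\mathrm{Id}+xA)\dot h=x(\mathbf 1_u+\mathbf 1_v)$, where $A$ is the adjacency matrix. Since $3x<1$, the Neumann series converges in $\ell_1$, uniformly in the graph. As the girth grows, the $\ell_1$ norm of column $e$ of $J$ therefore tends to its value on the infinite cubic tree.

On the tree, $\dot h=h_0(-\rho)^k$ at distance $k$ from $e$. Here $\rho\in(0,\frac12)$ solves $\rho=x(1+2\rho^2)$, and $h_0=x/(1+x-2x\rho)\ge x/2$. There are $2^{k+2}$ edges between the distances $k$ and $k+1$. Using $(1-2\rho)(1-\rho)=\rho p/x$, we find that the column has norm at least
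\[
\sum_{k\ge0}2^{k+2}\beta xh_0\rho^k(1-\rho)=\frac{4\beta x^2h_0(1-\rho)^2}{\rho p}\ \ge\ \frac{\beta x^3}p\ \ge\ \frac{e^{\beta/2}}{512}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have determined, up to absolute constants, the trade-off between accuracy and gradient size for the LSAPE as a function of the number of candidates per element (Section~\ref{sec:lower}). The optimum is reached by alternating row and column normalizations, with two changes to the scheme of~\cite{BGBY}. Large entries grow linearly rather than exponentially, and the deletion and insertion entries receive a slowly varying term (Section~\ref{sec:algo}). In the worst case, no learned solver can improve on these bounds by more than a constant factor. Section~\ref{sec:compare} shows that deletions and insertions, which were introduced for modelling reasons, are also necessary for the $\ell_1$, $\ell_\infty$ and logarithmic bounds to be independent of the size of the sets.

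Two questions are left open. Our hard supports are much larger than their degree. For full $n\times n$ matrices and fixed small $\delta$, we therefore only know that the optimal $\Lambda_1$ and $\Lambda_\infty$ lie between the orders $\sqrt{\log n}$ and $\log n$. We have also not determined the exact dependence on $p$ and $\delta$ in Theorem~\ref{thm:lp}.

\end{document}
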